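# THE EVOLUTION OF BLIND RULES: A Universal Convergence Result

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

In the evolutionary model of Anderlini and Sabourian (1995), neither the algorithmic rules nor the birth process ever observes a payoff or a population frequency. Equilibrium is obtained from 'smart' rules which have the game written into their programs. This paper asks whether a population fixed *before the game is chosen* can find an equilibrium, and shows that it can. For given action sets, we construct one computable birth process, of arbitrarily small total mass, whose rules see only the date. In *every* N-player game, and under *every* Hölder continuous, payoff-monotonic selection dynamics, play then approaches the set of Nash equilibria along a set of dates of density one. The same holds without birth for one countable initial population, and hence for exponential weights with one fixed prior over action sequences. We also show that a population which can robustly settle on each pure profile can settle only on Nash equilibria, and that no support, however rich, is by itself sufficient for convergence.

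JEL Classification: C72, C73, D83.

Keywords: Evolution, Blind Rules, Computability, Monotonic Dynamics.

## 1. Introduction

### 1.1. Motivation

The evolutionary case for Nash equilibrium is that players need not understand the game, because selection will do the work for them. When a type is a fixed action, this is false in general. Anderlini and Sabourian (1995), henceforth AS, therefore let a type be a Turing machine, and let new machines enter through a birth process. Their convergence argument uses a smart type, which is compiled from a description of the entire system and takes a fastest-growing action at every date.

One feature of their model seems to have gone unexplored. The history on which types and births may depend lists the action taken by each type, but contains no payoffs and no frequencies. Once the birth, death and information functions are fixed, this history is the same in every game. The learning rules of AS are therefore *blind*: whatever a smart type knows about the game was put there by its programmer.

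What happens if the programmer does not know the game either? He must commit to a list of action sequences, with their birth dates and birth probabilities. Nature then chooses the payoffs and the selection dynamics. Can a single list lead to equilibrium whatever Nature chooses?

### 1.2. Evolutionary and Learning Models

For types which are fixed actions the answer is negative. In discrete time, exponential weights move away from the equilibrium even in matching pennies (Bailey and Piliouras 2018, Cheung and Piliouras 2019). The replicator dynamics can eliminate every action used in equilibrium (Viossat 2014). Hart and Mas-Colell (2003) give a general impossibility theorem for uncoupled dynamics on mixed strategies, and some equilibria remain unstable when the replicator dynamics are equipped with stable payoff filters (Abdelraouf, Gupta and Shamma 2026).

The general positive results let the designer choose how play responds to payoffs. Some build the dynamics from the whole payoff table (Biggar, Papadimitriou and Piliouras 2026, Wang 2026). The least demanding ones we know let each player observe only her own realized payoffs (Foster and Young 2006, Germano and Lugosi 2007, Babichenko 2012).

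Here the players observe nothing but the date. Payoffs act only through selection, which the designer neither controls nor knows. No genericity is assumed.

### 1.3. Outline of Model and Results

Our main result (Theorem 1) is that a universal birth process exists. The construction has to overcome three difficulties.

The first is that blind types must acquire information. Suppose that a large cohort chooses actions at random. Selection over-represents those members who happened to choose well, so a typical survivor can estimate growth rates by counting *its own past actions*. This idea is due to Xue and Leibler (2016) and Nakashima and Kobayashi (2022), who study one population in an exogenous environment. We use it to run a search for equilibrium, related to the regret testing of Foster and Young (2006) and to the satisficing paths of Yongacoglu, Arslan, Pavel and Yüksel (2024).

The second difficulty is that selection corrupts information as soon as it is used. An approximate equilibrium must be played for much longer than it took to find. During that time a rare type with a mistaken but slightly more profitable conclusion can take over. We therefore separate those who store conclusions from those who act on them. A small group of 'carriers' stores the conclusions and behaves independently of them, so that selection among conclusions is exactly neutral. The carriers repeatedly supply short-lived 'workers' who do the playing. The analogy is with the separation of germ line and soma (Buss 1987).

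The third difficulty is that total birth is bounded and nobody is removed by death. Old workers and old cohorts must be displaced by selection itself, by a procedure which works in every game. We call this procedure a purge.

Theorem 2 dispenses with birth. Theorem 3 shows that the designer's power is limited, since he cannot replace Nash equilibrium by, say, the efficient outcome. Theorem 4 shows that the birth dates and probabilities matter, and not just the set of types which are born.

Sections 2 and 3 describe the model. Section 4 contains the convergence results, and Section 5 the two limitations. Section 6 concludes. Appendix A lists the standard results we use, and Appendices B and C contain the proofs.

## 2. Algorithms and Blind Types

Fix $N\ge2$ finite action sets $\mathcal A_i$, and let $\mathcal A=\prod_i\mathcal A_i$. Time is indexed by $t=0,1,\ldots$

**DEFINITION 1** *(Blind Types): A blind type for population $i$ is a Turing machine $x$ which, given any date $t$, halts with an action $x(t)\in\mathcal A_i$.*

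These are the types of AS when the information function reports only the date. Different machines are different types, even if they compute the same function.

It is convenient to describe many types at once by means of a lottery.

**DEFINITION 2** *(Plans): A plan is an algorithm which, at each date, may make some finite random draws with rational probabilities, and then chooses an action as a function of the date and its draws so far. With probability one it eventually enters a state in which it makes no more draws. The plan is finite if it does so by a fixed date.*

Each complete finite sequence of draws, when written into the program, gives a blind type. Thus the types are deterministic, and randomness serves only to specify their initial frequencies.

## 3. The Model

### 3.1. The Underlying Game and the Selection Dynamics

A game is $\Gamma=\{\mathcal A_i,\pi_i\}_{i=1}^N$, with arbitrary real payoffs. Let $\Delta$ be the set of mixed profiles $Q=(Q_1,\ldots,Q_N)$, with the maximum norm.

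A *selection dynamics* $G$ consists of continuous growth rates $G_i(a,\cdot):\Delta\to(-1,\infty)$, for each $i$ and $a\in\mathcal A_i$, such that

$$\sum_{a}Q_i(a)\,G_i(a,Q)=0. \tag{1}$$

We call $f_i=1+G_i$ *fitness*, and write $r_i(Q)=\max_aG_i(a,Q)$.

**DEFINITION 3** *(Monotonic Dynamics): $G$ is monotonic for $\Gamma$ if, for all $i,a,a'$ and $Q$,*

$$G_i(a,Q)\ge G_i(a',Q)\iff\pi_i(a,Q_{-i})\ge\pi_i(a',Q_{-i}).$$

By (1), $r_i\ge0$. Under monotonic dynamics, $r_i(Q)=0$ if and only if $Q_i$ is a best reply to $Q_{-i}$.

Population $i$ is *responsive* if there is a pure profile $a_{-i}$ against which it is not indifferent among all its actions. If it is not responsive, monotonicity and (1) give $G_i\equiv0$.

Fix a computable sequence $\delta(1),\delta(2),\ldots$ of positive rationals.

**DEFINITION 4** *(Regular Dynamics): $G$ is $\delta$-regular if, for all sufficiently large $n$,*

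$$\|Q-Q'\|\le\delta(n)\ \Rightarrow\ |G_i(a,Q)-G_i(a,Q')|\le1/n\qquad\forall\,i,\ \forall\,a.$$

The reader may take $\delta(n)=2^{-n}$. Every Hölder continuous $G$ is then regular, whatever its exponent and constant. An example is the *replicator dynamics*

$$G_i(a,Q)=\lambda\,[\pi_i(a,Q_{-i})-\pi_i(Q)],$$

with $\lambda>0$ small enough that $G_i>-1$. We never require $G$ to be computable.

### 3.2. Birth and the Overall Dynamics

**DEFINITION 5** *(Birth Process): A birth process specifies, for each population $i$ and date $t$, a finite set of new blind types with positive rational birth probabilities. These sum to $b_i^t$, where $b_i^0=1$ and $b_i^t<1$ for $t\ge1$. The process is computable if these data can be computed from $t$. Its total birth is $\max_i\sum_{t\ge1}b_i^t$.*

The frequency, or *mass*, $P_i^t(x)$ of a type equals its birth probability on its birth date. Thereafter

$$P_i^{t+1}(x)=(1-b_i^{t+1})\,f_i(x(t),Q^t)\,P_i^t(x),\qquad Q_i^t(a)=\sum_{x:\,x(t)=a}P_i^t(x). \tag{2}$$

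These are the overall dynamics of AS with no death. They also make sense for a countably infinite initial population.

A set of dates has *density one* if the fraction of the first $T$ dates belonging to it tends to one. A sequence converges *in density* if it converges along such a set.

**REMARK 1** *(Smart Types): Theorem 5 of AS asserts that one birth process introduces the smart types of all provably computable systems, which would partly answer our question. However, the smart type of their Lemma 1 chooses its action after computing $Q^t$, that is, after running every type present at date $t$. If it is itself present, it calls itself on the same input and does not halt. As constructed, it cannot belong to the system it simulates. We use the model of AS but none of their theorems.*

### 3.3. Cohorts

A *cohort* of size $b$ following a plan consists of the types generated by that plan. Each is born with $b$ times the probability of its sequence of draws. A *group* is a set of such types defined by a condition on the draws made so far.

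**LEMMA 1** *(Selection within a Cohort): Let a cohort be born in population $i$ at $t_0$, and let $a_s$ be the plan's random action at date $s$. For any event $E$ concerning the draws, the types in $E$ have date-$t$ mass*

$$c_t\,\mathbb E\Big[\mathbf 1_E\prod_{s=t_0}^{t-1}f_i(a_s,Q^s)\Big], \tag{3}$$

*where $c_t$ does not depend on $E$. In particular, let a group draw its actions independently from a mixed strategy $y$ during an interval without births. Then:*

*(a) its aggregate play is $y$ at each date of the interval;*

*(b) its mass is multiplied by $\prod_s\sum_ay(a)f_i(a,Q^s)$ over the interval;*

*(c) when its members are weighted by their masses at the end of the interval, their actions at the dates $s$ of the interval are independent, with laws*

$$p_s(a)=\frac{y(a)f_i(a,Q^s)}{\sum_{a'}y(a')f_i(a',Q^s)}. \tag{4}$$

PROOF: Iterate (2) and sum over the types in $E$ to obtain (3). The profiles $Q^s$ are constants in this expectation, and the product does not involve draws made at $t$ or later. This gives (a). Factorizing over the independent draws gives (b) and (c). Q.E.D.

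## 4. Convergence Results

### 4.1. Preliminaries

We need two devices. The first is a search for equilibrium which requires no communication.

Let $X_1,\ldots,X_N$ be non-empty finite sets, let $X=\prod_iX_i$, and fix $y^0\in X$. A *pattern* consists of a non-empty set $I$ of players and, for each $i\in I$, a set of profiles in $X_I=\prod_{i\in I}X_i$ at which $i$ is *content*. The pattern is *solvable* if, for every $D\subseteq I$ and $q\in X_I$, some profile which agrees with $q$ outside $D$ makes every member of $D$ content.

**DEFINITION 6** *(Scripts): A script is a sequence $z^1,\ldots,z^J$ in $X$, divided into rounds of $N$ steps. The players in $I$ run it as follows. Player $i$ starts at $y_i^0$. At step $s$ she learns whether she is content at the current profile. She then switches to $z_i^s$ if she has been discontent at this or an earlier step of the current round. Otherwise she stays where she is.*

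**LEMMA 2** *(Universal Script): From $X$ and $y^0$ one can compute a script which, for every solvable pattern, ends at a profile where all players in $I$ are content.*

PROOF: See Appendix B.

The second device makes one class of types displace another. Suppose that every population is divided into *carriers* and *retired* types. The *odds* are the ratio of the mass of carriers to the mass of retired types, and are infinite if the latter is zero.

**DEFINITION 7** *(Purges): A purge of size $n$ has one segment of $n|\mathcal A_i|$ dates for each $i$ and each pure profile $a_{-i}$, in a fixed order. During this segment:*

- *everyone in each population $j\ne i$ plays $a_j$;*
- *the retired types of population $i$ run through $\mathcal A_i$ in unison, $n$ times;*
- *each carrier of population $i$ draws one action uniformly and plays it throughout.*

A purge of size $n$ lasts $nN|\mathcal A|$ dates. Guessing a best reply costs the carriers a constant factor, whereas the retired types lose a factor exponential in $n$.

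**LEMMA 3** *(Purges Favour Carriers): Let $G$ be monotonic for $\Gamma$, and let $K>0$. For all large $k$ and all integers $u\ge1$, a purge of size $ku$ multiplies the odds in every responsive population by at least $2^{Ku}$.*

PROOF: See Appendix B.

### 4.2. A Universal Birth Process

Time is divided into consecutive stages $k=1,2,\ldots$ Stage $k$ uses the following data, computed in the order given. Dependence on $k$ is usually suppressed.

Choose a finite set $X_i$ of completely mixed rational strategies such that every mixed strategy of $i$ is within $\delta(k^3)$ of some element of $X_i$. Let $\nu>0$ be the smallest probability occurring in any of these sets. Fix $y^0\in X$, and take the script of Lemma 2, of length $J$. Put

$$\gamma=k^{-3},\qquad H=kN|X|,\qquad\mu=\frac{\gamma}{3H},\qquad\tau_h=\gamma\Big(1+\frac hH\Big)\quad(h=1,\ldots,H).$$

The numbers $\tau_h$ are tolerances. We use many of them because a test with any given tolerance may be too close to call.

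Note that $k/\mu$ is an integer. Choose an integer $\ell\ge k$ such that $\eta=2^{-\ell}$ satisfies

$$\eta\le\frac1{4|X|},\qquad\sqrt\eta\le\delta(k/\mu). \tag{5}$$

Finally, choose test lengths $n_J,n_{J-1},\ldots,n_1$ in turn, so that

$$2|\mathcal A|\exp(-n_s\nu^2\mu^2/2)\le\frac\eta J\,2^{-k(n_{s+1}+\cdots+n_J)}, \tag{6}$$

and let $S=H(n_1+\cdots+n_J)$.

At any date a type is a carrier, a *worker*, or retired. Retirement is permanent. Outside purges, the retired types of population $i$ all play a fixed default action $o_i$.

**DEFINITION 8** *(Stages): Stage $k$ has three phases.*

*1. Takeover. There is a purge of size $k(\ell+S)$.*

*2. Search. For $h=1,\ldots,H$ in turn, each carrier of population $i$ runs the script in the role of player $i$, starting afresh from $y_i^0$. At step $s$ it performs a test: it draws its actions independently from its current strategy $y$ for $n_s$ dates. It declares itself content if and only if every action $a$ makes up a fraction at most $(1+\tau_h)y(a)$ of these draws. It stores its final strategy as $y^h$.*

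*3. Play. There are $E_k$ cycles. A cycle consists of blocks $h=1,\ldots,H$, each lasting $k^2\ell$ dates and each followed by a purge of size $k\ell$. At the start of block $h$, each carrier becomes a worker with probability $1-\eta$. A worker draws its actions independently from its stored $y^h$, and retires at the end of the block. Each remaining carrier picks a strategy uniformly from $X_i\cup\{o_i\}$, and draws its actions independently from it during the block.*

Let $U_k$ be the combined length of the takeover, the search and one cycle of stage $k$. It does not depend on any of the numbers $E_j$, so we may set

$$E_k=k\,U_{k+1}. \tag{7}$$

**DEFINITION 9** *(The Process $B^*$): Fix a rational $\beta\in(0,1)$. On the first date of stage $k$, a cohort of carriers of size $\beta\eta$ is born in each population and follows Definition 8. Those who are still carriers at the end of the stage retire. At date $0$ the remaining mass belongs to a single retired type.*

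Before its birth a type may be taken to act as if retired. Each cohort follows a finite plan, so $B^*$ is a computable birth process. Its total birth is at most $\beta$, because $\eta\le2^{-k}$. It depends only on the action sets, $\delta$ and $\beta$.

### 4.3. Convergence in Every Game

**THEOREM 1** *(Universal Convergence): Let $\Gamma$ be any game on $\mathcal A$, and let $G$ be any $\delta$-regular dynamics which are monotonic for $\Gamma$. Under $B^*$:*

*(i) there is a set of dates of density one along which every limit point of $Q^t$ is a Nash equilibrium of $\Gamma$;*

*(ii) the frequency of every type converges, and its limit is zero in every responsive population.*

PROOF: See Appendix B.

If the equilibrium is unique, $Q^t$ converges to it in density, and hence in time average. Part (ii) is global stability as AS define it, but for the opposite reason to theirs. They rely on a type which survives forever, whereas here equilibrium is maintained by perpetual replacement.

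New births are not essential to this replacement. It is enough to let the carriers of one stage serve as the carriers of the next.

**THEOREM 2** *(Convergence without Birth): There are initial distributions $P_i^0$, each given by a computable list of blind types with rational probabilities, such that with no further birth both conclusions of Theorem 1 hold for every $\Gamma$ and $G$ as in that theorem.*

PROOF: See Appendix B.

**COROLLARY 1** *(Exponential Weights): For given action sets, there are fixed priors over computable action sequences with the following property. In any game, let each player $i$ apply exponential weights to these sequences, using expected payoffs and any constant learning rate $\lambda_i>0$. Then the distance from the mixed action profile to the set of Nash equilibria tends to zero in density.*

PROOF: Apply Theorem 2 with $\delta(n)=2^{-n}$ to the smooth monotonic dynamics

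$$f_i(a,Q)=\frac{e^{\lambda_i\pi_i(a,Q_{-i})}}{\sum_{a'}Q_i(a')\,e^{\lambda_i\pi_i(a',Q_{-i})}}.$$

Q.E.D.

## 5. The Limits of Design

### 5.1. Only Nash Equilibria

Since carriers can acquire information and compute with it, one might suspect that they could be programmed to reach any outcome. This is not so. In this subsection, a *design* is any birth process with $b_i^t\to0$ for all $i$. It need not be computable, and its initial population may be countably infinite.

A designer can of course impose an outcome by supplying types which play nothing else. We exclude this as follows.

**DEFINITION 10** *(Non-Imposition): A design is non-imposing if, for some $\lambda>0$ and every pure profile $a$, there is a non-empty open set of games in which $Q^t\to a$ in density under the replicator dynamics with constant $\lambda$.*

The definition does not say which games lead to which profile. The designs of Theorems 1 and 2, with $\delta(n)=2^{-n}$, satisfy it, as games with strictly dominant actions show.

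**THEOREM 3** *(Necessity of Nash Equilibrium): Take a non-imposing design, any game $\Gamma$, and any $G$ monotonic for $\Gamma$. If $Q^t$ converges in density, its limit is a Nash equilibrium of $\Gamma$.*

PROOF: See Appendix C.

For instance, under the replicator dynamics no design reaches the profile with the greatest total payoff in every game where that profile is unique. Such a design would be non-imposing, and would produce cooperation in a Prisoners' Dilemma.

The familiar argument that limits are equilibria (Nachbar 1990) uses a type which always plays the profitable deviation. No such type need be present here, so the proof compares the same population across three different games.

### 5.2. Rich Supports Are Not Sufficient

AS state their hypotheses in terms of the *support*, the set of types which are eventually born. Theorem 1 cannot be put in that form.

Consider matching pennies, with actions $0$ and $1$, where $\pi_1$ is the indicator of a match and $\pi_2=1-\pi_1$. Write $p=Q_1^t(1)$, $q=Q_2^t(1)$ and $V^t=p(1-p)q(1-q)$. At the unique equilibrium $V^t=1/16$.

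**THEOREM 4** *(Failure with Any Support): Consider the replicator dynamics in matching pennies, with rational $\lambda\in(0,1)$. Let $\mathcal L_1,\mathcal L_2$ be non-empty recursively enumerable sets of blind types, and let $\beta\in(0,1)$ be rational. There is a computable birth process with total birth at most $\beta$, whose support in population $i$ contains $\mathcal L_i$, such that*

$$\liminf_{T\to\infty}\frac1T\sum_{t<T}V^t=0.$$

*If the process need not be computable, $\mathcal L_i$ may be the set of all blind types.*

PROOF: See Appendix C.

The proof adapts the volume argument of Cheung and Piliouras (2019) to time-dependent types.

## 6. Concluding Remarks

### 6.1. The Mode of Convergence

Convergence in density is weaker than convergence along all dates. Our construction does not give the latter, since purges recur forever. We do not know whether some other design gives it in every game. As in AS, play may also move among different equilibria.

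The results establish a possibility and are not meant as a description of any natural population. The stages are extremely long, the types share a clock, and very small masses matter.

### 6.2. The Role of Computability

Computability of $\delta$ is used only to make the birth process computable. By uniform continuity and diagonalization, any countable family of continuous dynamics is $\delta$-regular for a single sequence $\delta$. Hence one birth process, possibly not computable, serves all the computable, continuous and monotonic dynamics at once. No type ever simulates the system, so the self-reference noted in Remark 1 does not arise.

## APPENDIX A

Besides the existence of Nash equilibrium in finite games, we use two standard results.

**THEOREM A.1** *(Hoeffding 1963): The average of $n$ independent random variables with values in $[0,1]$ differs from its expectation by more than $\varepsilon$ with probability at most $2e^{-2n\varepsilon^2}$.*

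**THEOREM A.2** *(Hadamard; see Gordon 1972): A proper $C^1$ map of $\mathbb R^d$ to itself whose Jacobian determinant never vanishes is a diffeomorphism.*

## APPENDIX B

PROOF OF LEMMA 2: Fix a solvable pattern, and call a profile *good* if all players in $I$ are content there. We first show that from any profile, some round ends at a good profile. The idea of enlarging the set of dissatisfied players is that of Yongacoglu et al. (2024).

Let $D_s$ be the set of players who have been discontent in the round up to and including its $s$-th step. If the current profile is good, choose the script entry to agree with it on $I$, so that nothing changes. Otherwise use solvability to choose the entry so that all of $D_s$ are content at the new profile. If this new profile is not good, someone outside $D_s$ is discontent there. Then $D_s\ne I$, and the set grows strictly at the next step. Since $D_1\ne\emptyset$ when the initial profile is not good, a good profile is reached within $N$ steps.

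A round which starts at a good profile changes nothing, whatever its entries. We can therefore use the concatenation argument familiar from synchronizing words for automata. List the finitely many solvable patterns. For each in turn, compute the profile reached under that pattern by the script built so far, and append a round leading from there to a good profile. Q.E.D.

PROOF OF LEMMA 3: Let $i$ be responsive. In segments belonging to other populations, all members of $i$ act alike and the odds are unchanged.

In segment $(i,a_{-i})$, a fraction $1/|\mathcal A_i|$ of the carriers draws a given best reply $a^*$ to $a_{-i}$. By monotonicity these carriers are at least as fit as the retired types at every date. So the odds are multiplied by at least $1/|\mathcal A_i|$.

For some $a_{-i}$, some action $a'$ is strictly worse than $a^*$. By continuity and compactness, there is a $\rho>1$ such that $f_i(a^*,Q)\ge\rho f_i(a',Q)$ whenever $Q_{-i}=a_{-i}$. The retired types play $a'$ on $ku$ dates of that segment.

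Put $c=|\mathcal A_i|^{-|\mathcal A|}\le1$. The whole purge multiplies the odds by at least $c\rho^{ku}\ge(c\rho^k)^u$, and $c\rho^k\ge2^K$ for large $k$. Q.E.D.

For the rest of this appendix fix $\Gamma$ and $G$ as in Theorem 1, and let $I$ be the set of responsive populations. If $I$ is empty, every profile is an equilibrium and no frequency increases after birth. So assume $I\neq\emptyset$.

Choose $C\ge1$ with $2^{-C}\le f_i\le2^C$ for all $i$, and apply Lemma 3 with

$$K=2C+3+\log_2(1/\beta).$$

The next four lemmas hold for all sufficiently large $k$. The threshold depends on $\Gamma$, $G$, $\beta$ and $\delta$, but not on the state of the populations. In particular we take $k\ge C$.

**LEMMA B.1:** *If the carriers of population $i\in I$ have mass $m$ just before a block, the odds after the following purge are at least $2m/\eta$.*

PROOF: During the block, everyone draws independently from some $y\in X_i\cup\{o_i\}$. By Lemma 1(b), every group using $y$ grows by the same factor $\Phi(y)$. Total mass remains one, so $\Phi(y)\ge1$ for some $y$.

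Those who remain carriers and pick this $y$ start with mass $m\eta/(|X_i|+1)$. By (5) this is at least $2m\eta^2$. So the odds at the end of the block, once the workers have retired, are at least $2m\eta^2$. The purge multiplies them by at least $2^{3\ell}=\eta^{-3}$. Q.E.D.

Say that a stage *starts well* if, on its first date, the carriers have mass at least $\beta\eta$ in each population in $I$ and at most $\eta$ in each other population, and everyone else is retired. There is no selection in a population $i\notin I$. In such a stage its play is therefore within $\eta$ of $o_i$ at all dates outside purges.

**LEMMA B.2:** *In a stage which starts well, the retired types of each $i\in I$ have mass at most $\eta$ throughout the search phase and just before every block.*

PROOF: After the takeover the odds are at least $\beta\eta\,2^{K(\ell+S)}\ge2^{CS}/\eta$. The retired mass is then at most $\eta2^{-CS}$. Nobody retires during the $S$ dates of the search, so this mass stays at most $\eta$ up to the first block.

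If the retired mass is at most $\eta$ before a block, the carriers have mass at least $1/2$. By Lemma B.1 the odds before the next block are at least $1/\eta$. The claim follows by induction. Q.E.D.

For $q\in X_I$, let $\hat q\in\Delta$ be $q$ completed by the default actions outside $I$. Call $h$ *clear* if

$$|r_i(\hat q)-\tau_h|>\mu\qquad\forall\,i\in I,\ \forall\,q\in X_I.$$

The tolerances are $3\mu$ apart, so each pair $(i,q)$ rules out at most one $h$. Hence the fraction of indices which are not clear is at most $N|X|/H=1/k$.

**LEMMA B.3:** *Let the stage start well and let $h$ be clear. There is a $q^h\in X_I$ with $r_i(\hat q^h)\le\tau_h$ for all $i\in I$, such that just before every block a fraction at least $1-2\eta$ of the carriers of each $i\in I$ have $y^h=q_i^h$.*

PROOF: Consider the pattern in which $i\in I$ is content at $q$ when $r_i(\hat q)\le\tau_h$. To see that it is solvable, fix $D$ and $q$. Take a Nash equilibrium of the game among the members of $D$, with all other players held at $\hat q$. There $r_i=0$ for $i\in D$. Move each of their strategies by at most $\delta(k^3)$ into $X_i$. By regularity, $r_i\le\gamma\le\tau_h$ for $i\in D$ at the resulting profile.

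Call the run of the script under this pattern the *ideal run*, and let $q^h$ be its final profile. By Lemma 2, everyone is content at $q^h$. Call a carrier of population $i$ *correct* as long as all its declarations in search $h$ agree with those of player $i$ in the ideal run.

We claim that, in each $i\in I$, the carriers whose first error occurs in test $s$ have mass at most

$$\frac\eta J\,2^{-k(n_{s+1}+\cdots+n_J)} \tag{B.1}$$

at the end of that test. Since fitness is at most $2^k$, their mass then stays at most $\eta/J$ until search $h$ ends.

Suppose the claim holds for all earlier tests, and let $q$ be the profile tested at step $s$ of the ideal run. Throughout test $s$ the incorrect carriers have mass at most $\eta$, and so do the retired types by Lemma B.2. The correct carriers play $q_i$ in aggregate, by Lemma 1(a). Hence $\|Q^t-\hat q\|\le2\eta\le\sqrt\eta$. By (5) and regularity,

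$$|f_i(a,Q^t)-f_i(a,\hat q)|\le\mu/k .$$

By (1), $\sum_aq_i(a)f_i(a,\hat q)=1$. For the carriers who enter the test correct, the laws (4) therefore satisfy

$$\Big|\frac{p_t(a)}{q_i(a)}-f_i(a,\hat q)\Big|\le\frac{(1+2^C)\,\mu/k}{1-\mu/k}\le\frac\mu2 \tag{B.2}$$

for large $k$.

Let $\phi(a)$ be the fraction of the test dates on which such a carrier played $a$. Suppose that every $\phi(a)$ is within $\nu\mu/2$ of the average of $p_t(a)$ over the test. Then (B.2) shows that $\max_a\phi(a)/q_i(a)-1$ is within $\mu$ of $r_i(\hat q)$. Since $h$ is clear, the declaration is correct.

By Lemma 1(c) and Theorem A.1, the remaining carriers of this group have mass at most $2|\mathcal A_i|\exp(-n_s\nu^2\mu^2/2)$ at the end of the test. With (6), this proves (B.1).

At the end of search $h$, the incorrect carriers thus form a fraction at most $\eta/(1-\eta)\le2\eta$ of all carriers. For the rest of the stage, the event of remaining a carrier, and all actions taken while remaining one, are independent of the draws made up to the end of search $h$. This is because later searches start afresh, purges and blocks use new draws, and only workers consult stored strategies. So (3) factorizes, and the masses of correct and incorrect carriers are multiplied by the same factor. The fraction is therefore unchanged. Q.E.D.

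**LEMMA B.4:** *Let the stage start well and let $h$ be clear. At every date of every block $h$, $r_i(Q^t)\le3\gamma$ for all $i$. At the end of the block, the workers have mass at least $1-\sqrt\eta$ in each $i\in I$.*

PROOF: Let $w_j$ be the largest mass, over $i\in I$, of the types other than workers using $q_i^h$, measured $j$ dates into the block. By Lemmas B.2 and B.3,

$$w_0\le1-(1-\eta)(1-2\eta)(1-\eta)\le4\eta .$$

Suppose that $w_j\le\sqrt\eta$. Then $\|Q^t-\hat q^h\|\le\sqrt\eta$ at that date. By (5) and regularity, $r_i(Q^t)\le\tau_h+\mu/k\le3\gamma$ for $i\in I$, while $r_i=0$ for $i\notin I$. No type grows faster than $r_i(Q^t)$, so $w_{j+1}\le(1+3\gamma)w_j$.

For $j\le k^2\ell$ we have

$$4\eta(1+3\gamma)^j\le4\eta\,e^{3\ell/k}\le\sqrt\eta,$$

where the last inequality holds for large $k$ because $\eta=2^{-\ell}$ and $\ell\ge k$. Both claims follow by induction on $j$. Q.E.D.

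PROOF OF THEOREM 1: Under $B^*$ every stage starts well. Let $\mathcal D$ be the set of dates lying in blocks with a clear index. By Lemma B.4, $\max_ir_i(Q^t)\to0$ along $\mathcal D$. Each $r_i$ is continuous, so all limit points along $\mathcal D$ are Nash equilibria.

It remains for (i) to show that $\mathcal D$ has density one. In each cycle of stage $k$, the fraction of dates in $\mathcal D$ is at least

$$\Big(1-\frac1k\Big)\frac{k}{k+N|\mathcal A|},$$

which tends to one. If $T$ lies in stage $k$, at most $U_1+\cdots+U_k$ earlier dates lie outside completed cycles. By (7), $T\ge\sum_{j<k}jU_{j+1}$, so this number is $o(T)$. This proves (i).

For (ii), if $i\notin I$ then $P_i^t(x)$ is non-increasing after birth, and so converges. Let $i\in I$. Every type $x$ eventually retires. From then on its share of the retired mass never increases, since all retired types act alike and their class only gains members.

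At the end of a clear block in a later stage, $x$ has mass at most $\sqrt\eta$, and workers of mass at least $1-\sqrt\eta$ retire. So the share of $x$ in the retired mass tends to zero, and hence so does $P_i^t(x)$. Q.E.D.

PROOF OF THEOREM 2: Let each population be a single cohort of size one, born as carriers at date $0$. It follows the stages of Definition 8, except that carriers continue from one stage to the next, discarding their stored strategies.

A carrier remains one through a block with probability at most $1/4$. So with probability one the plan retires after finitely many draws. Listing the corresponding finite sequences of draws, with their rational probabilities, gives $P_i^0$. The proof of Theorem 1 applies once we show that all sufficiently late stages start well.

If $i\notin I$ there is no selection. The mass of carriers at the start of stage $k+1$ is then at most $2^{-E_k}$. This is at most $\eta_{k+1}$, since $E_k\ge U_{k+1}\ge\ell_{k+1}$.

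If $i\in I$, the mass of carriers is positive at every date. For large $k$, the takeover and the search together multiply the odds by at least $2^{KS}2^{-2CS}\ge1$. By Lemma B.1, a block and its purge turn a carrier mass $m$ into odds at least $8m$, and hence into a mass at least $\min\{1/2,4m\}$. So from some stage on, the mass of carriers at the start of each stage is at least $1/2\ge\beta\eta$. Q.E.D.

## APPENDIX C

PROOF OF THEOREM 3: Suppose that the limit $\bar Q$ is not an equilibrium. Then $g=\log f_i(a_i,\bar Q)>0$ for some $i$ and $a_i$. Complete $a_i$ to a pure profile $a$.

We compare three systems with the same design. System 1 is the replicator dynamics for a game in the open set which Definition 10 associates with $a$. System 2 is the same, except that $\pi_i(a',a_{-i})$ is raised slightly for every $a'\ne a_i$, staying within that open set. System 3 is $(\Gamma,G)$.

Let $v_j^t(a')$ be the log fitness of action $a'$ in population $i$ at date $t$ in system $j$. It is bounded, and converges in density to some $v_j(a')$. We have $v_1(a_i)=v_2(a_i)=0$ and $v_3(a_i)=g$. Moreover, for some $\sigma,M>0$ and all $a'\ne a_i$,

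$$v_2(a')-v_1(a')\ge\sigma,\qquad v_3(a')-v_1(a')\ge g-M.$$

Choose $\varepsilon>0$ with $\varepsilon(1+2M/\sigma)\le g/2$, and put $e_t=\sum_j\max_{a'}|v_j^t(a')-v_j(a')|$. The sum $\sum_{t<T}(e_t-\varepsilon)$ tends to $-\infty$, so it reaches a new minimum at infinitely many $T$. At each such $T$,

$$\sum_{t=T-L}^{T-1}e_t\le\varepsilon L\qquad\forall\,L\le T. \tag{C.1}$$

Fix such a $T$, and write $P_{(j)}$ for the date-$T$ frequencies of population $i$ in system $j$. Consider a type $x$ born at $T-L$, which played an action other than $a_i$ on $D$ of the dates $T-L,\ldots,T-1$. Its birth probability and the factors $1-b_i^t$ are the same in all three systems. So (2) and (C.1) give

$$\log\frac{P_{(2)}(x)}{P_{(1)}(x)}\ge\sigma D-\varepsilon L,\qquad\log\frac{P_{(3)}(x)}{P_{(1)}(x)}\ge gL-MD-\varepsilon L .$$

If $D\ge2\varepsilon L/\sigma$, the first bound is at least $\varepsilon L$. Otherwise the second is at least $gL/2\ge\varepsilon L$. In both cases

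$$P_{(1)}(x)\le e^{-\varepsilon L}\,[P_{(2)}(x)+P_{(3)}(x)].$$

Choose $L_0$ with $2e^{-\varepsilon L_0}\le1/2$. In system 1, the types of age at least $L_0$ then have total mass at most $1/2$. The younger types have mass tending to zero as $T\to\infty$, because fitness is bounded and $b_i^t\to0$. This contradicts the fact that total mass is one. Q.E.D.

**LEMMA C.1:** *In the setting of Theorem 4, fix finite sets of blind types, with no births after date $t_0$. Let $O$ be a non-empty open set of pairs of strictly positive frequency vectors, and let $\varepsilon>0$. There are a rational point of $O$ and a date $T>t_0$ such that, starting from this point at $t_0$,*

$$t_0+\sum_{t=t_0}^{T-1}V^t<\varepsilon T.$$

PROOF: Use as coordinates the log frequencies, modulo an additive constant in each population. They range over a Euclidean space of some dimension $d$. If $d=0$ then $V^t=0$, so assume $d\ge1$. Put

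$$\psi(p,u)=\log\frac{1+\lambda(1-p)u}{1-\lambda pu}.$$

The step at date $t$ adds $\psi(p,2q-1)$ to the coordinates of those types of population 1 which play action $1$. It adds $\psi(q,1-2p)$ to the coordinates of those types of population 2 which play action $1$. With $W=(1+\lambda(1-p)u)(1-\lambda pu)\in(0,4)$, the partial derivatives are

$$\psi_p=\lambda^2u^2/W\ge0,\qquad\psi_u=\lambda/W\ge\lambda/4 .$$

The derivative of the step is the identity plus a map whose range lies in the span of the two directions just described. The derivative of $p$ along the first direction is $p(1-p)$, and that of $q$ along the second is $q(1-q)$. Let primes denote evaluation at $(q,1-2p)$. The identity $\det(\mathrm{Id}+YZ)=\det(\mathrm{Id}+ZY)$ shows that the Jacobian determinant equals

$$\det\begin{pmatrix}1+p(1-p)\psi_p&2q(1-q)\psi_u\\-2p(1-p)\psi_u'&1+q(1-q)\psi_p'\end{pmatrix}\ \ge\ 1+\frac{\lambda^2}{4}V^t .$$

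Each step moves points by a uniformly bounded distance. It is therefore proper, and is a diffeomorphism by Theorem A.2.

Take a ball $\Omega$ inside $O$ in these coordinates. Its image at date $T$ lies in a ball of radius at most a constant times $T$. By change of variables,

$$\int_\Omega\ \prod_{t=t_0}^{T-1}\Big(1+\frac{\lambda^2}4V^t\Big)\le\text{const}\cdot T^d .$$

So the product is at most a constant times $T^d$ at some point of $\Omega$. By continuity, after doubling the constant, this point may be taken to have rational frequencies. There $\sum_tV^t$ is at most a constant times $\log T$, and it suffices to take $T$ large. Q.E.D.

PROOF OF THEOREM 4: Enumerate $\mathcal L_i$ as $x_{i,0},x_{i,1},\ldots$, allowing repetitions. Start with $x_{i,0}$ alone, and put $t_1=1$. We group the types into *families*, each consisting of a machine and padded copies of it. Between births, the mass of a family evolves like that of a single type.

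At date $t_j$, introduce $x_{i,j}$ as a new family if it is not yet present, together with one fresh copy for each existing family. Give these types total birth probability $\beta2^{-j}$. All existing frequencies are rational. So, as the positive rational division of this total varies, the family masses range over all rational points of a non-empty open set.

By Lemma C.1, there are a division and a date $t_{j+1}>t_j$ such that, with no births in between,

$$\sum_{t<t_{j+1}}V^t<t_{j+1}/j.$$

For each candidate this inequality can be checked in rational arithmetic, so exhaustive search finds one. The resulting process has all the stated properties. Recursive enumerability was used only to make it computable. Q.E.D.
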